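# MIXED-INTEGER DAE OPTIMAL CONTROL PROBLEMS OF HIGHER INDEX: WHICH CONSTRAINT PATTERNS HAVE AN EXACT RELAXATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential-algebraic equations (DAEs) in which an integer control engages and releases equality constraints on the state. We assume that states are continuous, that all switched constraints have the same index, and that in each mode the continuous-valued control acts with full rank on the released constraints. Each constraint determines the set of modes that release it, and any number of constraints may share a set. For every index we characterize the families of such sets for which outer convexification is exact for all dynamics. At index two, each overlap component must consist of arcs of a cyclic order. At index three it must consist of initial and final segments of a linear order. From index four on, the family must be laminar. If only finitely many switches are allowed, the condition is the consecutive ones property at index two and laminarity from index three on. Sufficiency is proved by constructing integer controls that satisfy the algebraic equations exactly. For every other family we give a linear-quadratic problem with a positive integer gap.

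**Key words.** mixed-integer optimal control, DAE, relaxation, consecutive ones property, chattering

## 1. Introduction

Closing a clutch or placing a foot on the ground adds an equation on the state of a system. Optimal decisions of this kind lead to mixed-integer optimal control problems (MIOCPs) for DAEs of index two or three whose constraint manifold depends on the mode.

The standard lower bound for an MIOCP comes from outer convexification. For ordinary differential equations every relaxed trajectory is a limit of integer trajectories, see Sager, Bock and Diehl [9]. Gerdts and Sager [4] carried this over to DAEs of index one and left higher index open. They also study a time transformation that runs through the modes in a fixed cyclic order, and they observe that the choice of order does not matter.

At higher index a mode can be entered only when its constraints already hold. Hence the order does matter, and there may be no suitable order at all. We ask whether this can be decided from the table that records which constraint is engaged in which mode.

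Let $T_j$ be the set of modes that release constraint $j$, and call the family $\mathcal T=\{T_j\}$, without multiplicities, the *pattern*. Two sets *overlap* if they intersect and neither contains the other. The connected components of this relation are the *overlap components*, and a family without overlaps is *laminar*. We assume continuous states, a common index and a rank condition (Assumptions 2.2 and 2.3). Then the relaxation is exact for all systems with pattern $\mathcal T$ if and only if the following holds.

| index | measurable integer controls | finitely many switches |
|---|---|---|
| 2 | each overlap component consists of arcs of a cyclic order on its union | all sets are intervals of one linear order of the modes |
| 3 | each overlap component consists of initial and final segments of a linear order on its union | $\mathcal T$ is laminar |
| $\ge4$ | $\mathcal T$ is laminar | $\mathcal T$ is laminar |

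The closest approximation results are those of Kirches, Lenders and Manns [6, 7], who relax mode-dependent constraints to vanishing constraints. We use the same device. Their rounded trajectories satisfy the constraints up to a tolerance, whereas a solution of a DAE satisfies them exactly. The table says when this difference can be removed. Averaging for linear switched DAEs with state jumps is treated in [8], and relaxations of hybrid systems in [2, 12]. Fast periodic schedules appear in [1] for systems with constant rates, and cyclic gaits through constraint manifolds are used in [5] to prove controllability. We know of no earlier characterization of exactness by the pattern.

Several tools are classical. Overlap components and the consecutive ones property go back to Fulkerson and Gross [3], and the reduction of arcs to intervals by complementation to Tucker [11]. Our constructions use the symmetric ordering of Strang [10] and geometrically accumulating switches as in Fuller's phenomenon, see [13].

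Section 2 formulates the problems. Integer controls are constructed in Section 3, and necessity is proved in Section 4. Section 5 contains examples.

We write $|R|$ for the length of an interval $R$, and $W_{r,\infty}$ for the functions with $r$ essentially bounded derivatives. Given an integer control $v$, the indicator function of $\{t\mid v(t)=i\}$ is $\chi_i$. We often use that the derivative of a Lipschitz function vanishes a.e. on its zero set.

## 2. Switched constraints and outer convexification

Let $\mathcal V=\{1,\dots,k\}$ be the set of modes and let $T_1,\dots,T_{n_c}\subseteq\mathcal V$. Constraint $j$ is *released* in the modes $i\in T_j$ and *engaged* in all others.

**PROBLEM 2.1 (MIOCP).** *Let $\mathcal I=[t_0,t_f]$, let $\mathcal U\subseteq\mathbb R^{n_u}$ be open and non-empty, let $f,g^i,c_j$ be smooth, with $c_j$ scalar, and let $\varphi,f_0$ be continuous. Minimize*
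$$\varphi(x(t_f))+\int_{\mathcal I}f_0(x(t))\,dt$$
*with respect to Lipschitz $x$, essentially bounded $y$, measurable $u$ with values in a compact subset of $\mathcal U$, and measurable $v:\mathcal I\to\mathcal V$, subject to $x(t_0)=x_0$ and, a.e. in $\mathcal I$,*
$$\dot x=f(x,y,u,v),\qquad 0=g^{v}(x,y,u),\qquad 0=c_j(x)\ \text{ for all $j$ with }v\notin T_j .$$
*In each mode there are as many algebraic equations as components of $y$.* ■

Feasible points are called *integer trajectories*. A typical equation in $g^i$ states that the multiplier of a released constraint is zero.

**Assumption 2.2 (index $r+1$, $r\ge1$).** *There are smooth functions $c_j^0=c_j,c_j^1,\dots,c_j^{r-1}$ of $x$ with $(c_j^l)'(x)f(x,y,u,i)=c_j^{l+1}(x)$ for $l<r-1$ and all arguments. For each mode $i$ and all $(x,u)$, the equations*
$$g^i(x,y,u)=0,\qquad (c_j^{r-1})'(x)f(x,y,u,i)=0\quad\text{for all $j$ with } i\notin T_j$$
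*have exactly one solution $y=\theta^i(x,u)$, and their Jacobian with respect to $y$ is non-singular there.* ■

In mechanics, velocity constraints have $r=1$ and position constraints have $r=2$. Define the smooth functions
$$F_i(x,u):=f(x,\theta^i(x,u),u,i),\qquad a_{ij}(x,u):=(c_j^{r-1})'(x)F_i(x,u).$$
Note that $a_{ij}\equiv0$ for $i\notin T_j$.

**Assumption 2.3 (rank).** *For each mode $i$ and all $(x,u)$, the gradients $\partial_ua_{ij}(x,u)$ of the constraints $j$ released in mode $i$ are linearly independent.* ■

The set $\mathcal U$ may be arbitrarily small, so no mode need be able to stop or reverse the drift of a released constraint.

**PROBLEM 2.4 (Relaxed outer convexification).** *Minimize the objective of Problem 2.1 with respect to Lipschitz $x$, measurable $u_1,\dots,u_k$ with values in a compact subset of $\mathcal U$, and measurable $\omega\ge0$, subject to $x(t_0)=x_0$ and, a.e. in $\mathcal I$,*
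$$\dot x=\sum_i\omega_iF_i(x,u_i),\qquad\sum_i\omega_i=1,\qquad \omega_i\,c_j(x)=0\quad\text{for } i\notin T_j.\qquad ■$$

Feasible points are called *relaxed trajectories*. Along such a trajectory $z_j:=c_j(x(\cdot))$ lies in $W_{r,\infty}$. With $\zeta_j:=(z_j,\dots,z_j^{(r-1)})$ we have, a.e.,
$$z_j^{(r)}=\sum_i\omega_ia_{ij}(x,u_i),\qquad \omega_i\zeta_j=0\quad\text{for } i\notin T_j.\tag{2.1}$$
Along an integer trajectory $z_j^{(r)}=0$ a.e. on $\{v\notin T_j\}$, so $y=\theta^v(x,u)$. It is therefore a relaxed trajectory with $\omega_i=\chi_i$ and $u_i=u$, and Problem 2.4 gives a lower bound. All results below remain true if $u_1=\dots=u_k$ is required, as in [4].

The relaxation is *exact* if the state of every relaxed trajectory is a uniform limit of states of integer trajectories. It is *finitely exact* if these can be chosen with finitely many switches of $v$. In either case the two problems have the same infimum, and additional continuous state and boundary constraints can be met up to any tolerance.

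The *support* of an overlap component is the union of its members. Its *atoms* are the classes of modes in the support that belong to exactly the same members. The conditions for measurable controls are:

- $(\mathrm M_1)$ The support of each overlap component of $\mathcal T$ has a cyclic order in which all members of the component are arcs.
- $(\mathrm M_2)$ The support of each overlap component has a linear order in which each member of the component is an initial or a final segment.
- $(\mathrm M_r)$, $r\ge3$: $\mathcal T$ is laminar.

The conditions for piecewise constant controls are:

- $(\mathrm P_1)$ $\mathcal V$ has a linear order in which all members of $\mathcal T$ are intervals.
- $(\mathrm P_r)$, $r\ge2$: $\mathcal T$ is laminar.

Clearly $(\mathrm P_r)$ implies $(\mathrm M_r)$. Moreover, $(\mathrm M_r)$ passes to each trace $\mathcal T|_W:=\{T\cap W\mid T\in\mathcal T\}$. Indeed, sets with overlapping traces overlap. So a component of $\mathcal T|_W$ consists of traces of members of one component of $\mathcal T$, whose order we can restrict.

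## 3. Time transformation

Let Assumptions 2.2 and 2.3 hold. We rearrange the time spent in the modes so that each released constraint nearly returns to zero before it is engaged again. A small change of $u$ then removes the defect. For a bounded function $b$ on an interval $R$, the defect is measured by the seminorm
$$[b]_R:=\sup\Big\{\frac1{|R|}\Big|\int_RQ\,b\,dt\Big|\ :\ Q\text{ a polynomial of degree}<r,\ \sup_R|Q|\le1\Big\}.$$
It is invariant under affine changes of time.

**LEMMA 3.1.** *There is a constant $C_r$ with the following properties.*

*(a) If $R$ is, up to a null set, a union of disjoint intervals of length at most $|R|/L$, on each of which $b$ has integral zero, then $[b]_R\le C_r\|b\|_\infty/L$.*

*(b) There is $z\in W_{r,\infty}(R)$ with $|z^{(r)}-b|\le C_r[b]_R$ such that $z,\dots,z^{(r-1)}$ vanish at both ends of $R$.*

*Proof.* Rescale to $R=[0,1]$. The admissible $Q$ have a common Lipschitz constant, which gives (a). For (b), let $e$ be the $L_2$-projection of $b$ onto the polynomials of degree less than $r$. Expansion in an orthonormal basis gives $|e|\le C_r[b]_R$. Solve $z^{(r)}=b-e$ with zero initial data. By Taylor's formula the final data are integrals of $b-e$ against polynomials of degree less than $r$, so they vanish. ∎

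We also use the following *gluing principle*. Take countably many functions on disjoint subintervals of $J$, with zero data at the ends as in (b) and uniformly bounded $r$-th derivatives. Extended by zero, they form one such function on $J$, because the series of their $r$-th derivatives converges in $L_1$.

A *schedule* on $J$ is an integer control together with countably many disjoint open intervals, its *phases*, on which it is constant and which fill $J$ up to a null set. It is *finite* if it has finitely many phases. Let $\alpha$ be a positive probability vector on $W\subseteq\mathcal V$ and put $\alpha(T):=\sum_{i\in T}\alpha_i$. An open interval $R$ is *$(T,\varepsilon)$-balanced* if, up to a null set, it is a union of phases with modes in $T$, and
$$[\chi_i-\alpha_i/\alpha(T)]_R\le\varepsilon\qquad\text{for all } i\in T.$$

**LEMMA 3.2.** *Let $(\mathrm M_r)$ hold. For all $W$, $\alpha$ and $\varepsilon>0$ there is a schedule $v:[0,1]\to W$ such that*

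*(i) $\int_0^1\chi_i\,dt=\alpha_i$ for all $i\in W$;*

*(ii) for each non-empty $T\in\mathcal T|_W$, the set $\{v\in T\}$ is, up to a null set, a union of disjoint $(T,\varepsilon)$-balanced intervals;*

*(iii) $(0,1)$ is $(W,\varepsilon)$-balanced.*

*If $\mathcal T$ is laminar, the schedule can be chosen finite.*

*Proof.* We use induction on the size of $W$; one mode is trivial. It suffices to obtain (i), and (ii) for the members of $\mathcal S:=\mathcal T|_W\setminus\{\emptyset,W\}$. Concatenating $L$ compressed copies preserves these properties and gives (iii) for large $L$, by Lemma 3.1(a).

Suppose that $W$ splits into two non-empty parts such that each member of $\mathcal S$ lies in one part. Then we concatenate schedules for the parts, scaled to their weights. For laminar $\mathcal T$ this case always applies, and the result is finite.

Otherwise the maximal members of $\mathcal S$ cover $W$ and are connected by intersections. There are at least two of them, and two that intersect overlap. Hence they lie in one overlap component $\mathcal C$ with support $W$, and $r\le2$.

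Every $T'\in\mathcal S\setminus\mathcal C$ lies in an atom of $\mathcal C$. If not, some $T\in\mathcal C$ meets $T'$ without containing it, which forces $T\subseteq T'$. Each set overlapping $T$ then also meets $T'$ without containing it. By connectedness all members of $\mathcal C$ lie in $T'$, contrary to $T'\ne W$.

Restrict the order given by $(\mathrm M_r)$ to one representative of each atom. This numbers the atoms $A_1,\dots,A_m$ so that each $T\in\mathcal C$ is an arc of atoms if $r=1$, and an initial or final segment if $r=2$. Divide $\mathbb R$ into blocks labeled by atoms, using on each $[n,n+1]$ the sequence
$$\begin{array}{lll}A_1,\dots,A_m&\text{with lengths }\alpha(A_l)&\text{if }r=1,\\ A_1,\dots,A_m,A_m,\dots,A_1&\text{with lengths }\alpha(A_l)/2&\text{if }r=2.\end{array}$$
Write $\chi_A$ for the indicator of the blocks labeled $A$. For $T\in\mathcal C$, the blocks with labels inside $T$ form the integer translates of one interval of length $\alpha(T)<1$. On each translate $R$, the function $\chi_A$, $A\subseteq T$, has mean $\alpha(A)/\alpha(T)$. If $r=2$, it is also symmetric about the midpoint of $R$. In both cases $[\chi_A-\alpha(A)/\alpha(T)]_R=0$.

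For $0<\rho<1$, map $\mathbb R$ onto $(0,1)$ by the time transformation
$$t(\tau):=\int_{-\infty}^\tau w(s)\,ds,\qquad w:=\frac{1-\rho}{1+\rho}\,\rho^{|n|}\quad\text{on }[n,n+1),\ n\in\mathbb Z.\tag{3.1}$$
We keep the notation for the images. The blocks labeled $A$ now have total length $\alpha(A)$. Each $R$ meets at most two periods, whose speeds have ratio $\rho$ or $1/\rho$. Up to affine maps there are thus only finitely many transformed configurations, and they tend to the original ones as $\rho\to1$. For $\rho$ close to 1 we therefore have
$$[\chi_A-\alpha(A)/\alpha(T)]_R\le\varepsilon/2\tag{3.2}$$
for all such $T$, $A$ and $R$.

Fill each block labeled $A$ with an affine copy of the schedule for $A$, $\alpha/\alpha(A)$ and $\varepsilon/2$. This gives (i), and (ii) for sets inside an atom. For $i\in A\subseteq T\in\mathcal C$, write
$$\chi_i-\frac{\alpha_i}{\alpha(T)}=\Big(\chi_i-\frac{\alpha_i}{\alpha(A)}\chi_A\Big)+\frac{\alpha_i}{\alpha(A)}\Big(\chi_A-\frac{\alpha(A)}{\alpha(T)}\Big).$$
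On $R$, the first term has seminorm at most $\varepsilon/2$, by (iii) on each block. So has the second, by (3.2). ∎

From now on fix a relaxed trajectory $(\hat x,\hat u_1,\dots,\hat u_k,\omega)$ with Borel controls, and let $\hat z_j,\hat\zeta_j$ be as in (2.1). Put $\hat F_i(s):=F_i(\hat x(s),\hat u_i(s))$ and define $\hat a_{ij}$ likewise. Mode $i$ is *used* on $J$ if $m_i(J):=\int_J\omega_i\,dt>0$.

**Definition 3.3.** A *rearrangement* on a compact interval $J\subseteq\mathcal I$ of positive length consists of a schedule $v$ and a measurable map $\sigma:J\to J$ with
$$\int_J\chi_i(t)\,\phi(\sigma(t))\,dt=\int_J\omega_i(s)\,\phi(s)\,ds\tag{3.3}$$
for all $i$ and all bounded Borel functions $\phi$. Put $b_j(t):=\hat a_{v(t)j}(\sigma(t))$. The rearrangement is *$\varepsilon$-consistent for $j$* if there is $z_j\in W_{r,\infty}(J)$ such that

- $(z_j,\dots,z_j^{(r-1)})=\hat\zeta_j$ at both ends of $J$;
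- $|z_j^{(r)}-b_j|\le\varepsilon$ a.e.;
- $z_j=0$ a.e. on $\{v\notin T_j\}$.

It is *$\varepsilon$-consistent* if this holds for all $j$. ■

Note that $b_j=0$ on $\{v\notin T_j\}$, and that $\int_Jb_j\,dt=\int_J\hat z_j^{(r)}dt$. Rearrangements on countably many intervals with disjoint interiors that fill $J$ up to a null set can be concatenated. This preserves $\varepsilon$-consistency for $j$, by the gluing principle applied to $z_j-\hat z_j$.

Every schedule with $\int_J\chi_i\,dt=m_i(J)$ for all $i$ can be completed to a rearrangement. For a used mode $i$, take the inverse time transformation
$$\sigma_i(\lambda):=\inf\Big\{s\in J\ \Big|\ \int_{\min J}^s\omega_i\,dt\ge\lambda\, m_i(J)\Big\},\qquad 0<\lambda<1 .$$
It maps Lebesgue measure to $\omega_i\,ds/m_i(J)$. Cut each phase of mode $i$ into $L$ equal parts, and let $\sigma$ be an affinely reparametrized copy of $\sigma_i$ on each part. Then (3.3) holds, and on each of these parts $b_j$ has mean
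$$\bar a_{ij}:=\frac1{m_i(J)}\int_J\omega_i\hat a_{ij}\,ds.$$
We call this the *$L$-fold completion*.

**LEMMA 3.4.** *Let $(\mathrm M_r)$ hold. For all $J$ and $\varepsilon>0$ there is an $\varepsilon$-consistent rearrangement on $J$. If $\mathcal T$ is laminar, its schedule can be chosen finite.*

*Proof.* By induction on the size of $W\subseteq\mathcal V$, we prove the claim for all $J$ on which only modes of $W$ are used. For $W=\emptyset$ there is no such $J$. Call $j$ *binding* if $W\not\subseteq T_j$.

*Step 1: consistency for the binding constraints.* Consider the closed set
$$Z:=\{t\in J\mid\hat\zeta_j(t)=0\text{ for all binding }j\}$$
and its convex hull $J_0$, which may be empty or a point.

If $|J_0|>0$, apply Lemma 3.2 with a tolerance $\delta$ to the set $W_0$ of modes used on $J_0$ and the weights $\alpha_i=m_i(J_0)/|J_0|$. Scale the schedule to $J_0$ and take its $L$-fold completion on $J_0$. Let $j$ be binding and $T:=T_j\cap W_0$. If $T=\emptyset$, take $z_j=0$. Otherwise $\sum_{i\in T}\alpha_i\bar a_{ij}=0$, because $\hat\zeta_j$ vanishes at both ends of $J_0$. On each $(T,\delta)$-balanced interval $R$ we can therefore write
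$$b_j=\Big(b_j-\sum_{i\in T}\bar a_{ij}\chi_i\Big)+\sum_{i\in T}\bar a_{ij}\Big(\chi_i-\frac{\alpha_i}{\alpha(T)}\Big).$$
Lemma 3.1(a) gives $[b_j]_R\le C(1/L+\delta)$, with $C$ independent of $R$, $L$ and $\delta$. Define $z_j$ on these intervals by Lemma 3.1(b), and as zero elsewhere. For large $L$ and small $\delta$ this proves $\varepsilon$-consistency for $j$ on $J_0$.

Let $J'$ be one of the at most two components of $J\setminus J_0$. Near each point of $J'$ some binding $\hat\zeta_j$ is non-zero. By (2.1), only modes of the proper subset $T_j\cap W$ of $W$ are used there. So $J'$ can be cut into countably many compact intervals to which the induction hypothesis applies. Concatenation completes the step.

If $\mathcal T$ is laminar, no cutting is needed. The maximal sets $D$ among the non-empty sets $T_j\cap W$, $j$ binding, are pairwise disjoint. On the relatively open set
$$O_D:=\{t\in J\mid\hat\zeta_j(t)\neq0\text{ for some $j$ with }T_j\cap W\subseteq D\}$$
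only modes of $D$ are used, so the sets $O_D$ are pairwise disjoint. They cover $J\setminus Z$, since $\hat\zeta_j\equiv0$ on $J$ if $T_j\cap W=\emptyset$. Hence the connected set $J'$ lies in one $O_D$, and the induction hypothesis applies to its closure. The schedule is then finite.

*Step 2: the other constraints.* Cut $J$ into $L'$ equal parts, apply Step 1 to each, and concatenate. For non-binding $j$, the function $b_j-\hat z_j^{(r)}$ is bounded independently of $L'$ and has integral zero on each part. Apply Lemma 3.1 to it on $J$, and add the resulting function to $\hat z_j$. This yields $z_j$ with the right end data and $|z_j^{(r)}-b_j|\le C/L'$, which is at most $\varepsilon$ for large $L'$. The third requirement is void, because $v\in W\subseteq T_j$ a.e. ∎

For index two and an interval pattern there is a rounding rule without any defect.

**LEMMA 3.5.** *Let $r=1$ and let $(\mathrm P_1)$ hold. Every $J$ has a $0$-consistent rearrangement with at most $k(k+1)$ phases.*

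*Proof.* Number the modes so that all $T_j$ are intervals. Let $Z_i$ be the closed set of times at which $\hat z_j=0$ for all $j$ with $i\notin T_j$. Then $\omega_i=0$ a.e. outside $Z_i$. Call $[s,t]$ a *sweep* if there are modes $p,q$ with $s\in Z_p$ and $t\in Z_q$ such that all modes used on $[s,t]$ lie between $p$ and $q$, inclusive.

On a sweep, run each used mode $i$ once, for the time $m_i([s,t])$, in monotone order from $p$ towards $q$. Take the 1-fold completion and solve $\dot z_j=b_j$, $z_j(s)=\hat z_j(s)$. Then $z_j(t)=\hat z_j(t)$. Let $i\notin T_j$ be a used mode. In the direction of the sweep, the interval $T_j$ lies entirely after $i$ or entirely before $i$.

- In the first case $p\notin T_j$. So $z_j(s)=0$, and $z_j$ stays constant until the phase of $i$ ends.
- In the second case $q\notin T_j$. So $z_j(t)=0$, and $z_j$ is constant from the beginning of that phase on.

Hence the rearrangement is $0$-consistent.

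It remains to cut $J$ into sweeps. Let $p$ be the smallest mode used on $J$, and choose $s\in Z_p\cap J$. If $s<\max J$, let $q$ be the mode farthest from $p$ among those used on $[s,\max J]$, and put $s':=\max(Z_q\cap J)>s$. Then $[s,s']$ is a sweep. After $s'$ the mode $q$ is not used, and all used modes lie on one side of $q$. We repeat the step with $(s',q)$ in place of $(s,p)$. Each step removes a mode, so $[s,\max J]$ receives at most $k+(k-1)+\dots+1$ phases. The part of $J$ before $s$ is cut in the same way, going backwards. ∎

We now return to the nonlinear DAE. Divide $\mathcal I$ into $N$ intervals of length $h$, and concatenate $\varepsilon$-consistent rearrangements on them. Put $e_j:=z_j^{(r)}-b_j$.

Let $a_i$ be the vector of those $a_{ij}$ with $i\in T_j$. Let $(\bar x,\bar u)$ range over a compact subset of $\mathbb R^{n_x}\times\mathcal U$ containing all $(\hat x(s),\hat u_i(s))$. By Assumption 2.3, the pseudoinverse $B$ of $\partial_ua_i(\bar x,\bar u)$ is a right inverse and depends smoothly on $(\bar x,\bar u)$. Solve
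$$a_i(x,\bar u+B\mu)=a_i(\bar x,\bar u)+e$$
for small $\mu$ by the implicit function theorem. By compactness there is $\delta_0>0$ such that $\kappa_i(\bar x,\bar u,x,e):=\bar u+B\mu$ is defined and continuous for $|x-\bar x|+|e|\le\delta_0$. It takes values in a compact subset of $\mathcal U$, is uniformly Lipschitz in $(x,e)$, and equals $\bar u$ at $(x,e)=(\bar x,0)$. If mode $i$ releases no constraint, put $\kappa_i:=\bar u$.

Consider the Carathéodory equation
$$\dot x=F_v(x,u),\qquad u:=\kappa_v\big(\hat x(\sigma),\hat u_v(\sigma),x,(e_j)_{j:\,v\in T_j}\big),\qquad x(t_0)=x_0 .$$
Since $|\sigma(t)-t|\le h$, we have, as long as the feedback is defined,
$$|\dot x(t)-\hat F_{v(t)}(\sigma(t))|\le C\big(|x(t)-\hat x(t)|+h+\varepsilon\big).$$
By (3.3), the integral of $\hat F_v(\sigma)-\dot{\hat x}$ from $t_0$ to $t$ vanishes at the grid points, and so it is $O(h)$ everywhere. Gronwall's lemma gives
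$$|x(t)-\hat x(t)|\le C(h+\varepsilon),\tag{3.4}$$
where $C$ depends only on the system and the relaxed trajectory. For small $h+\varepsilon$ the solution thus stays in the domain of the feedback and exists on all of $\mathcal I$.

The functions $c_j(x(\cdot))$ and $z_j$ have the same initial data. Their $r$-th derivatives agree on $\{v\in T_j\}$ by the choice of $\kappa_v$, and both vanish a.e. on $\{v\notin T_j\}$. Hence $c_j(x(\cdot))=z_j$, which vanishes wherever constraint $j$ is engaged. With $y:=\theta^v(x,u)$ we have an integer trajectory. Together with Lemmas 3.4 and 3.5, this establishes the following result.

**THEOREM 3.6 (Sufficient conditions).** *Let Assumptions 2.2 and 2.3 hold.*

*(a) If the pattern satisfies $(\mathrm M_r)$, the relaxation is exact.*

*(b) If it satisfies $(\mathrm P_r)$, the relaxation is finitely exact.*

*(c) Let $r=1$ and let $(\mathrm P_1)$ hold. For every relaxed trajectory there is $C$ such that, for all large $N$, some integer trajectory with at most $k(k+1)N$ phases satisfies $\|x-\hat x\|_\infty\le C/N$.* ■

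*Remark 3.7.* Assumption 2.3 cannot be omitted, even for laminar patterns. Let $k=3$, $T_1=T_2=\{1,2\}$, $z(0)=0$, and
$$\dot z_1=(-1)^v+y_1,\qquad\dot z_2=z_1^2+y_2,$$
with $y=0$ in modes 1 and 2, and $z=0$ in mode 3. Add a state that records the time spent in mode 3. Equal weights give a relaxed trajectory with $z=0$. Along an integer trajectory, any use of mode 1 or 2 on a set of positive measure makes $z_2$ positive forever, which excludes mode 3 from then on. So the relaxation is not exact. ■

## 4. Necessary conditions for exactness

For each pattern and each index, one test problem suffices.

**PROBLEM 4.1 (Test problem).** *Let $\mathcal T$ and $r$ be given, and put $\gamma:=1/(4kr)$. Introduce a constraint $j=(T,p,q)$ with $T_j=T$ for every $T\in\mathcal T$ and all $p<q$ in $T$. If $T$ has fewer than two elements, introduce the single constraint $(T,1,1)$. Minimize $\int_0^1|\xi|^2dt$ subject to zero initial data and*
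$$\begin{aligned}\dot\xi_i&=\chi_i-1/k,&&i\in\mathcal V,\\ z_j^{(r)}&=\chi_p-\chi_q+u_j+y_j,&&|u_j|<\gamma^r,\\ 0&=y_j\ \text{ if }v\in T,&&0=z_j\ \text{ if }v\notin T.\qquad ■\end{aligned}$$

Written as a first order system, this problem has pattern $\mathcal T$ and satisfies Assumptions 2.2 and 2.3. The weights $\omega_i=1/k$ with zero controls give the zero trajectory, so the relaxed optimal value is 0.

**THEOREM 4.2 (Necessary conditions).** *If the infimum in Problem 4.1 is 0, then $(\mathrm M_r)$ holds. If the infimum over controls with finitely many switches is 0, then $(\mathrm P_r)$ holds.*

*Proof.* We say that a mode, or a set of modes, *occurs* in an interval if $v$ takes such values on a subset of positive measure. Otherwise the interval *misses* it. Put $\eta:=1/10$. The functions $\xi$ are uniformly Lipschitz, so a sufficiently small objective value implies $|\xi_i|<\eta/(2k)$ for all $i$. Fix such an integer trajectory, with finitely many switches for the second claim. Then every interval that misses a mode is shorter than $\eta$.

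Sets with at most one element, and the set $\mathcal V$, affect none of the conditions. We ignore them. For any other $T\in\mathcal T$, a *$T$-run* is a maximal open subinterval of $(0,1)$ on which $v\in T$ a.e. Distinct $T$-runs are disjoint, and all runs are shorter than $\eta$. A run is *early* if it meets $(0,1/2)$. An early run, and every run that meets it, ends before time 1. Runs have three properties.

**(R1)** *Almost every $t$ with $v(t)\in T$ lies in a $T$-run.*

At almost every such time, some constraint $j=(T,p,q)$ has $z_j^{(r)}=\pm1+u_j\neq0$, and hence $z_j\ne0$. On the open set $\{z_j\neq0\}$ we have $v\in T$ a.e.

**(R2)** *Let $R$ be a $T$-run that ends before time 1, and let $p\neq q$ be in $T$. Then all modes of $T$ occur in $R$, and $R$ cannot be cut into $r$ or fewer intervals each of which misses $p$ or misses $q$.*

Let $p<q$ and $j=(T,p,q)$. The continuous function $\zeta_j$ vanishes at time 0 and a.e. on $\{v\notin T\}$. By maximality of $R$ it vanishes at both ends of $R$. Integration by parts gives $[z_j^{(r)}]_R=0$, and so
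$$[\chi_p-\chi_q]_R\le\gamma^r.\tag{4.1}$$
Some mode of $T$ occupies at least $|R|/k$. By (4.1), applied to all pairs, each occupies at least $|R|/(2k)$.

If a forbidden cut existed, there would be a polynomial $Q(t)=\pm\prod_l\big((t-t_l)/|R|\big)$, with at most $r-1$ zeros $t_l\in R$, such that $Q(\chi_p-\chi_q)=|Q|(\chi_p+\chi_q)$ a.e. on $R$. We have $|Q|\le1$ on $R$, and $|Q|\ge\gamma^{r-1}$ outside a set of measure at most $2(r-1)\gamma|R|\le|R|/(2k)$. Hence $[\chi_p-\chi_q]_R\ge\gamma^{r-1}/(2k)>\gamma^r$, contrary to (4.1).

**(R3)** *Let $T,T'$ overlap and let $R$ be an early $T$-run. Then $R$ meets one or two $T'$-runs, each containing an endpoint of $R$. Thus $R$ consists of a middle piece, in which exactly the modes of $T\setminus T'$ occur, and one or two end pieces with modes in $T\cap T'$.*

By (R2) and (R1), $R$ meets a $T'$-run. A mode outside $T$ occurs in each such run, so the run is not contained in $R$ and contains one of its endpoints. The description of the rest of $R$ follows from (R1) and (R2).

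*The case $r\ge3$.* If $T,T'$ overlap, choose $p\in T\setminus T'$ and $q\in T\cap T'$. The at most three pieces in (R3) contradict (R2). So $\mathcal T$ is laminar.

*The case $r=2$.* The same argument shows that both end pieces in (R3) are present. Hence both endpoints of an early $T$-run lie in $T'$-runs, and vice versa. With finitely many switches, the first of all $T$-runs and $T'$-runs would violate this. That proves $(\mathrm P_2)$.

For $(\mathrm M_2)$, let $\mathcal C$ be an overlap component with at least two members and support $S$. Let $\mathcal N(T)$ be the set of members that overlap $T$. Fix $T\in\mathcal C$ and a $T$-run $R$ that meets $(0,\eta)$. For $T'\in\mathcal N(T)$, apply (R3) to the $T'$-run containing the right endpoint of $R$. Its middle piece is the gap between $R$ and the next $T$-run. Exactly the modes of $T'\setminus T$ occur in this gap, and the gap does not depend on $T'$. So $T\cup T'$ does not depend on $T'\in\mathcal N(T)$. By connectedness,
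$$T\cup T'=S\qquad\text{whenever }T,T'\in\mathcal C\text{ overlap}.\tag{4.2}$$

Each $\mathcal N(T)$ is a chain under inclusion. Indeed, two members $T',T''$ both contain $S\setminus T\neq\emptyset$. If they are not nested, they overlap, and by (4.2) the sets $T\setminus T'$ and $T\setminus T''$ are disjoint. The two corresponding middle pieces of $R$ then have disjoint interiors. A cut between them contradicts (R2) for $p\in T\setminus T'$ and $q\in T\setminus T''$.

Also, $T\subseteq\tilde T$ in $\mathcal C$ implies $\mathcal N(T)\subseteq\mathcal N(\tilde T)$. For if $T'\in\mathcal N(T)$, then $T'$ and $\tilde T$ are intersecting proper subsets of $S$ with union $S$.

Let $T^+$ be maximal in $\mathcal C$, and let $T^-$ be the largest member of $\mathcal N(T^+)$. Then $T^+$ is the largest member of $\mathcal N(T^-)$. By the monotonicity just shown, $\mathcal N(T^-)\cup\mathcal N(T^+)$ is closed under overlaps, so it equals $\mathcal C$.

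Let $T\in\mathcal N(T^-)$ and $T'\in\mathcal N(T^+)$. These sets are not nested, because $T'\subseteq T^-$ and $T\subseteq T^+$. So they are disjoint or have union $S$. In either case $T$ and $S\setminus T'$ are nested. Hence $\mathcal N(T^-)$ and the complements of the members of $\mathcal N(T^+)$ together form a chain. Order $S$ so that all sets of this chain are initial segments. This proves $(\mathrm M_2)$.

*The case $r=1$.* With finitely many switches, order the modes by first occurrence. By (R1) and (R2), the first $T$-run contains the first occurrences of exactly the modes of $T$. So $T$ is an interval, which proves $(\mathrm P_1)$.

For $(\mathrm M_1)$, let again $\mathcal C$ be a component with at least two members and support $S$. We first show:

**(R4)** *Let $G\subseteq(0,1/2)$ be a maximal open subinterval of $(0,1)$ that misses a given atom $A$. For each $T\in\mathcal C$, only finitely many $T$-runs meet $G$.*

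If $A\subseteq T$, then by (R2) each such run contains an endpoint of $G$, so there are at most two. Suppose that the claim holds for $T$, that $T'$ overlaps $T$, and that $A\cap T'=\emptyset$. By maximality, every $T'$-run meeting $G$ lies in $G$. By (R3) it meets a $T$-run, which then meets $G$, and each such $T$-run meets at most two $T'$-runs. So the claim holds for $T'$, and (R4) follows by connectedness.

Among all open intervals that meet $(0,\eta)$ and miss some atom, choose one, $G$, in which the largest number of atoms occur. This number is positive, since runs are among the candidates. We claim that $G$ misses only one atom.

By connectedness, some $T\in\mathcal C$ contains both an atom that occurs in $G$ and an atom that does not. Some $T$-run $R$ meets $G$, and the latter atom occurs in $R$. Since $T\neq S$, the run $R$ lies in a maximal interval missing some atom, and that interval lies in $(0,3\eta)$. By (R4) and (R1), $R$ can be cut into finitely many pieces, in each of which just one atom occurs. Adjoin these pieces to $G$ one at a time, keeping an interval, until the first new atom appears. If $G$ missed two atoms, the result would still miss one, contrary to the choice of $G$.

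Let $A_0$ be the missing atom, and enlarge $G$ to a maximal interval missing $A_0$. Sort the other atoms by
$$\tau(A):=\operatorname{ess\,inf}\{t\in G\mid v(t)\in A\},$$
breaking ties arbitrarily. Let $T\in\mathcal C$.

- If $A_0\cap T=\emptyset$, all $T$-runs meeting $G$ lie in $G$. By (R4) there is a first one, $(s,t)$. By (R1) and (R2), $\tau(A)\in[s,t)$ if and only if $A\subseteq T$. So the atoms in $T$ are consecutive.
- If $A_0\subseteq T$, each $T$-run meeting $G$ contains an endpoint of $G$. Removing these runs from $G$ leaves an interval with endpoints $s<t$. By (R1), $\tau(A)\in[s,t)$ if and only if $A\not\subseteq T$. So the atoms outside $T$ are consecutive.

Close the order to a cycle by inserting $A_0$, and list the modes of each atom consecutively. Then every $T\in\mathcal C$ is an arc. ∎

Theorems 3.6 and 4.2 combine to the classification.

**COROLLARY 4.3.** *Let $\mathcal T$ be a family of subsets of $\mathcal V$ and let $r\ge1$. Consider all systems of Problem 2.1 that have pattern $\mathcal T$, with any number of constraints, and satisfy Assumptions 2.2 and 2.3.*

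*(a) The relaxation is exact for all these systems if and only if $(\mathrm M_r)$ holds.*

*(b) It is finitely exact for all these systems if and only if $(\mathrm P_r)$ holds.*

*If the respective condition fails, Problem 4.1 has a positive integer gap for the respective class of controls.* ■

## 5. Benchmark examples

**Example 5.1 (Independent switches).** Let every combination of engaged and released constraints be a mode. For two constraints the pattern consists of two overlapping sets of two modes each, and Problem 4.1 has exactly two constraints. Under our assumptions, the relaxation is therefore finitely exact at index two. At index three it is exact, but infinitely many switches can be necessary. From index four on it can have a gap.

For three constraints $(\mathrm M_1)$ fails, because the three sets have seven atoms and three arcs have at most six. The gap can be seen directly. Let
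$$\dot z_j=\beta(v)+u_j+y_j,\qquad |u_j|<\tfrac12,\qquad z_j(0)=0,\qquad j=1,2,3,$$
with $y_j=0$ if $j$ is released and $z_j=0$ otherwise. Here $\beta(v)=-1$ if exactly one constraint is released, and $\beta(v)=1$ in all other modes. We maximize the time $m$ in $[0,1]$ during which all three constraints are released, subject to $z(1)=0$.

Give weight $1/4$ to that mode and to each mode with $\beta=-1$. With zero controls this is a relaxed trajectory with $z\equiv0$ and $m=1/4$.

Along an integer trajectory, any two components that are both non-zero increase at rate at least $1/2$. Hence two components are never negative simultaneously. At almost every time at which all constraints are released, all three components are non-zero. Two of them are then positive and keep increasing. It follows that $m\le2\max_j|z_j(1)|$. The integer optimal value is thus 0, and a small tolerance in the terminal condition does not close the gap. ■

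**Example 5.2 (Gear shifts).** Let exactly one of $k\ge3$ constraints be engaged, so that $T_j=\mathcal V\setminus\{j\}$. These sets form one overlap component. They are arcs of any cyclic order, but not intervals of a linear order. So $(\mathrm M_1)$ holds, while $(\mathrm P_1)$ and $(\mathrm M_2)$ fail.

For $k=3$ and $r=1$, with indices modulo 3, let mode $i$ impose
$$z_i=0,\qquad\dot z_{i-1}=1+u_{i-1},\qquad\dot z_{i+1}=-1+u_{i+1},\qquad |u_j|<\tfrac12,$$
and let $z(0)=0$. Equal weights give the relaxed trajectory $z\equiv0$.

A control with finitely many switches cannot switch at all, since both released components leave zero during its first phase. No refinement or reordering of the finite grids of the time transformation in [4, Section 2] changes this.

Now run through $1,2,3,1,\dots$ with phase lengths $d_n$ proportional to $\rho^{|n|}$, $n\in\mathbb Z$, in the manner of (3.1). A component that rises with slope 1 in phase $n$ returns to zero with slope $-d_n/d_{n+1}$ in phase $n+1$, just before it is engaged. This requires only $|u_j|\le1/\rho-1$, and $\max_j\|z_j\|_\infty=d_0\to0$ as $\rho\to1$. ■

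## 6. Summary

For DAEs with continuous states, switched constraints of a common index and a rank condition on the continuous-valued control, we determined all patterns for which outer convexification is always exact. The answer changes at index three and again at index four. At indices two and three it also depends on whether infinitely many switches are admitted. The classification concerns all systems with a given pattern, so an individual system with a bad pattern may still have an exact relaxation. Prescribed multiplicities of the sets $T_j$, constraints of different indices in one system, and state jumps are not covered.
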